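# A PRIMAL PROOF OF STABLE STRONG UNIQUENESS IN LINEAR SEMI-INFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goberna, Todorov and Vera de Serio showed that all problems near a linear semi-infinite program have a strongly unique solution if some upper bounding scaling, continuous at that program, turns it into one satisfying the strong Slater and extended Nürnberger conditions. Their proof is a reduction to a theorem of Helbig and Todorov. We give a short proof from first principles. It uses neither that theorem nor optimality conditions, and it yields one strong uniqueness constant for a whole neighborhood. We also derive their three corollaries and their theorems on affine and absolute stability by elementary arguments.

**Key words.** Linear semi-infinite optimization, strong uniqueness, extended Nürnberger condition, affine stability, absolute stability.

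**Mathematics Subject Classification.** 90C05, 90C31, 90C34.

## 1 Introduction

We consider linear semi-infinite optimization (LSIO) problems in $\mathbb{R}^n$,

$$\pi:\ \operatorname{Inf}\ c'x \quad\text{s.t.}\quad a_t'x\ge b_t,\ t\in T, \tag{1}$$

with an arbitrary nonempty index set $T$ and arbitrary coefficients. The question is when every problem whose data are uniformly close to those of $\pi$ has a strongly unique optimal solution.

Nürnberger (1985, [8]) answered it for continuous data on a compact index set, through a condition on the active constraints. Cánovas, Klatte, López and Parra (2007, [1]) related his condition to metric regularity. Helbig and Todorov (1998, [7]) treated arbitrary index sets when $\{a_t,\ t\in T\}$ is bounded, by counting limits of constraints as active. Goberna, Todorov and Vera de Serio (2012, [6]) reached unbounded families by scaling. Their sufficient condition, [6, Theorem 5.3], is the result we call the main theorem. Its proof in [6] transfers the question to the bounded case and then invokes [7, Theorem 4.1], which carries the whole difficulty.

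Here we prove the main theorem, bounded case included, by a direct construction. If strong uniqueness fails for problems near $\pi$, each of them has a short feasible segment, starting at a minimizer, along which the cost hardly grows. We push the midpoint of the segment in one fixed descent direction. The new point is cheaper, so some constraint cuts it off while keeping both endpoints. The direction is chosen so that this is impossible in the limit.

An argument with multipliers would need a Karush–Kuhn–Tucker theorem with limiting constraints for the perturbed problems, a bound on their multipliers, and a passage to the limit in their bases. The construction avoids all three. Apart from compactness, it uses Carathéodory's theorem once and separation once, both at the nominal problem. We know [7] only through the account in [6], so we make no line-by-line comparison with its proof.

Several ingredients have precedents. Looking at the midpoint of two solutions is the classical way to prove Haar's uniqueness theorem in Chebyshev approximation (see [4]), and our separation step is of Gordan type. Reading Nürnberger's condition as "fewer than $n$ active gradients cannot generate $c$" comes from [1, Theorem 16] (see also [2, Theorem 3]). Convergence of minimizers under the strong Slater condition is standard (see [3], [5]), and we prove the little of it that we need.

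Section 2 fixes the notation. Section 3 constructs the descent direction, and Section 4 proves the main theorem and applies it to two concrete scalings. Sections 5 and 6, on which the main theorem does not depend, treat affine and absolute stability. The necessary conditions of Nürnberger type and the generic result of [6] are not considered.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the maximum norm. The space $\Pi$ of all problems $\pi=(a,b,c)$ with given $n$ and $T$ carries the extended distance

$$d(\pi_1,\pi)=\max\Big\{\|c^1-c\|,\ \sup_{t\in T}\|(a^1_t,b^1_t)-(a_t,b_t)\|\Big\}.$$

We write $F$ for the feasible set of $\pi$ and $g_t(x):=a_t'x-b_t$ for the *slack* of the $t$-th constraint. Objects attached to $\pi_1$ or $\pi_r$ carry the corresponding index. Clearly,

$$|g^1_t(x)-g_t(x)|\le (n\|x\|+1)\,d(\pi_1,\pi)\qquad (t\in T,\ x\in\mathbb{R}^n). \tag{2}$$

A point $\overline x\in F$ is a *strongly unique solution with constant* $\alpha>0$ if

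$$c'(x-\overline x)\ge\alpha\|x-\overline x\|\quad\text{for all }x\in F.$$

A point $\widehat x$ is a *strong Slater point* if $\inf_t g_t(\widehat x)>0$. By (2), such a point is feasible for all problems close enough to $\pi$. If one exists, the strong Slater points are dense in $F$, because $(1-\lambda)x+\lambda\widehat x$ is one whenever $x\in F$ and $0<\lambda\le1$.

As in [6], we use the following classes:

- $\Pi_{SU}$: problems with a strongly unique solution;
- $\Pi_{SS}$: problems with a strong Slater point;
- $\Pi_{UB}$: problems with $\sup_t\|a_t\|<\infty$;
- $\Pi_{PLB}$: problems with $\inf_t\|a_t\|>0$.

The symbols $\operatorname{aff}$, $\operatorname{conv}$ and $\operatorname{cone}$ denote the affine, convex and convex conical hulls, with $\operatorname{cone}\emptyset=\{0_n\}$. We take two textbook facts for granted.

- *Carathéodory's theorem.* If $X$ lies in a linear subspace of dimension $k$, each point of $\operatorname{cone}X$ is a nonnegative combination of at most $k$ elements of $X$.
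- *Separation.* If $X\subset\mathbb{R}^n$ is compact and $0_n\notin\operatorname{conv}X$, there is $v$ with $p'v>0$ for all $p\in X$.

## 3 Extended Nürnberger condition and descent directions

The set of *implicit active constraints* at $\overline x\in F$ is

$$A(\overline x):=\big\{a\in\mathbb{R}^n:\ (a,a'\overline x)\in\operatorname{cl}\{(a_t,b_t),\ t\in T\}\big\}.$$

It is closed, and it is compact when $\pi\in\Pi_{UB}$. For $a\in A(\overline x)$, the number $a'(x-\overline x)$ is a limit of slacks at $x$. Hence

$$a'(x-\overline x)\ge\inf_t g_t(x)\qquad(a\in A(\overline x),\ x\in\mathbb{R}^n). \tag{3}$$

**Definition 3.1** ([6, Definition 3.1]) *The extended Nürnberger condition (ENC) holds at $\overline x\in F$ if $c\in\operatorname{cone}\{d_1,\dots,d_n\}$ for some $\{d_1,\dots,d_n\}\subset A(\overline x)$, and every such set satisfies $c\in\operatorname{int}\operatorname{cone}\{d_1,\dots,d_n\}$. A problem satisfies ENC if this happens at some feasible point.*

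**Lemma 3.2** *Let $\pi\in\Pi_{UB}\cap\Pi_{SS}$ satisfy ENC at $\overline x$, and put $A:=A(\overline x)$.*

*(i) $c'x>c'\overline x$ for all $x\in F\setminus\{\overline x\}$.*

*(ii) For every $u\ne0_n$ there is $v\in\mathbb{R}^n$ such that*

$$c'v<0\qquad\text{and}\qquad a'v+|a'u|>0\quad\text{for all }a\in A. \tag{4}$$

**Proof.** (i) By (3), the nonzero linear form $p\mapsto p'(x-\overline x)$ is nonnegative on $\operatorname{cone}A$. It is therefore positive at the interior point $c$.

(ii) Let $A_0:=\{a\in A: a'u=0\}$. If $c\in\operatorname{cone}A_0$, Carathéodory's theorem writes $c$ as a nonnegative combination of fewer than $n$ elements of $A$. Complete them to $n$ elements of $A$, with zero coefficients. By ENC, $c$ is interior to the cone of these $n$ vectors. So they form a basis in which all coordinates of $c$ are positive, a contradiction.

Thus $c\notin\operatorname{cone}A_0$. Also $0_n\notin\operatorname{conv}A_0$, by (3) at a strong Slater point. Together these give $0_n\notin\operatorname{conv}(A_0\cup\{-c\})$, and separation provides $v$ with $c'v<0$ and $a'v>0$ on $A_0$.

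The compact set $\{a\in A:a'v\le0\}$ misses $A_0$, so $|a'u|$ is bounded away from zero on it. Multiplying $v$ by a small positive number gives (4). $\square$

## 4 Upper bounding scaling and the main theorem

An *upper bounding scaling* (UB-scaling) is a mapping $\varphi:\Pi\to\Pi_{UB}$ that changes neither the objective function nor the feasible set of any problem.

**Theorem 4.1** *Let $\varphi$ be a UB-scaling continuous at $\pi$. If $\varphi(\pi)$ belongs to $\Pi_{SS}$ and satisfies ENC, then $\pi\in\operatorname{int}\Pi_{SU}$. Moreover, all problems in some neighborhood of $\pi$ have a strongly unique solution with the same constant.*

This contains [6, Theorem 5.3]. The further hypothesis $\pi\in\Pi_{SS}$ made there is not needed.

**Proof.** Strong uniqueness and its constant depend only on the objective function and the feasible set. As $\varphi$ is continuous at $\pi$, it suffices to prove the conclusion for $\varphi(\pi)$. So we may assume that $\pi\in\Pi_{UB}\cap\Pi_{SS}$ and that ENC holds at $\overline x\in F$.

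Suppose the conclusion is false. Then there are problems $\pi_r\to\pi$ such that $\pi_r$ has no strongly unique solution with constant $1/r$.

*Step 1: minimizers.* Let $B$ be the closed unit ball centered at $\overline x$, and let $S$ be the set of strong Slater points of $\pi$ in $B$. Then $\overline x\in\operatorname{cl}S$, and each point of $S$ lies in $F_r$ for large $r$. Hence, for large $r$, we can choose a minimizer $x_r$ of $(c^r)'x$ on the nonempty compact set $F_r\cap B$.

Any cluster point $x^*$ of $\{x_r\}$ lies in $F$, by (2), and satisfies $c'x^*\le c'x$ for all $x\in S$. So $c'x^*\le c'\overline x$, and $x^*=\overline x$ by Lemma 3.2(i). Thus $x_r\to\overline x$.

*Step 2: pushing the midpoint.* By the choice of $\pi_r$, some $y_r\in F_r$ satisfies $(c^r)'(y_r-x_r)<\|y_r-x_r\|/r$. Sliding $y_r$ toward $x_r$ inside the convex set $F_r$, we may write

$$y_r=x_r+2s_ru_r,\qquad \|u_r\|=1,\qquad 0<s_r<1/r,\qquad (c^r)'u_r<1/r.$$

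Along a subsequence, $u_r\to u\neq0_n$. Take $v$ as in (4) and put

$$z_r:=\tfrac12(x_r+y_r)+s_rv=x_r+s_r(v+u_r)=y_r+s_r(v-u_r). \tag{5}$$

Then $z_r\to\overline x$. For large $r$ we have $z_r\in B$ and

$$(c^r)'(z_r-x_r)<s_r\big((c^r)'v+1/r\big)<0,$$

so $z_r\notin F_r$ by the minimality of $x_r$.

*Step 3: the violated constraint.* Some constraint $p_r'x\ge q_r$ of $\pi_r$ therefore satisfies

$$p_r'z_r<q_r\le\min\{p_r'x_r,\ p_r'y_r\}. \tag{6}$$

Since $\pi\in\Pi_{UB}$ and $\pi_r\to\pi$, we may assume that $p_r$ converges to some $a$. Then $q_r\to a'\overline x$ by (6). Each $(p_r,q_r)$ is within $d(\pi_r,\pi)$ of some $(a_t,b_t)$, so $a\in A(\overline x)$.

By (5) and (6), $p_r'(v+u_r)<0$ and $p_r'(v-u_r)<0$. In the limit $a'v+|a'u|\le0$, contradicting (4). $\square$

The two cases of the next statement are Corollaries 5.6 and 5.7 of [6].

**Corollary 4.2** *Let $\pi\in\Pi_{SS}$ and $\dim F=n$. Suppose that either*

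*(a) $\pi\in\Pi_{PLB}$ and $w_t=\|a_t\|$ for all $t$, or*

*(b) $w_t=\max\{1,\|a_t\|\}$ for all $t$.*

*If dividing the $t$-th constraint of $\pi$ by $w_t$, for each $t$, produces a problem satisfying ENC, then $\pi\in\operatorname{int}\Pi_{SU}$.*

**Proof.** In both cases $m:=\inf_tw_t>0$ and $\|a_t\|\le w_t\le1+\|a_t\|$. If $d(\pi_1,\pi)<1$, define $\varphi(\pi_1)$ by dividing the constraints of $\pi_1$ by these same numbers $w_t$. Then

$$\|a^1_t\|/w_t\le1+1/m,\qquad d(\varphi(\pi_1),\varphi(\pi))\le\max\{1,1/m\}\,d(\pi_1,\pi).$$

For all other $\pi_1$, divide by $\max\{1,\|a_t^1\|\}$. This defines a UB-scaling continuous at $\pi$.

Choose $\widehat x$ with all slacks at least $\varepsilon>0$, and a closed ball in $F$ with center $x_0$ and radius $\rho>0$. Then $g_t(x_0)\ge\rho\|a_t\|$, so

$$g_t\big(\tfrac12(\widehat x+x_0)\big)\ge\tfrac12(\varepsilon+\rho\|a_t\|)\ge\tfrac12\min\{\varepsilon,\rho\}\,w_t .$$

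Hence $\varphi(\pi)\in\Pi_{SS}$ and Theorem 4.1 applies. $\square$

**Remark 4.3** In [6, Proposition 5.1] the divisors are recomputed for each perturbed problem. The resulting mappings can fail to be continuous when $b$ is unbounded. For example, the systems $\{2x\ge-k,\ k\in\mathbb{N}\}$ and $\{(2+\delta)x\ge-k,\ k\in\mathbb{N}\}$ are at distance $\delta>0$, while their normalizations are at infinite distance. Keeping the nominal divisors avoids this, so both corollaries hold as stated in [6].

## 5 Affine stability and dimension reduction

The following is [6, Theorem 4.1], obtained there from Farkas' lemma and the proof of [5, Theorem 6.1]. Midpoints again suffice.

**Theorem 5.1** *Let $F\neq\emptyset$. Then $\pi\in\Pi_{SS}$ if and only if $\operatorname{aff}F_1=\operatorname{aff}F$ for all $\pi_1$ in some neighborhood of $\pi$.*

**Proof.** Let all slacks at $\widehat x$ be at least $3\varepsilon>0$, and let $B$ be the closed unit ball centered at $\widehat x$. For $\pi_1$ near $\pi$, (2) gives $|g_t^1-g_t|\le\varepsilon$ on $B$ for all $t$. In particular, $\widehat x$ has slacks at least $2\varepsilon$ in both problems.

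If $x\in B$ is feasible for one of the two problems, then $z:=\frac12(x+\widehat x)$ has slacks at least $\varepsilon$ in that problem, so $z$ is feasible for the other. Thus $x=2z-\widehat x$ lies in the affine hull of the other feasible set. A convex set containing $\widehat x$ has the same affine hull as its intersection with $B$. Hence $\operatorname{aff}F_1=\operatorname{aff}F$.

Conversely, if the affine hull is locally constant, adding a small $\varepsilon>0$ to every $b_t$ leaves a feasible point. This is a strong Slater point of $\pi$. $\square$

Suppose $1\le k:=\dim F\le n-1$, and write $\operatorname{aff}F=\{x_0+My: y\in\mathbb{R}^k\}$ with $M$ an $n\times k$ matrix of rank $k$. Substitution in (1) gives the *reduced problem*

$$\theta:\ \operatorname{Inf}\ (M'c)'y\quad\text{s.t.}\quad (M'a_t)'y\ge b_t-a_t'x_0,\ t\in T.$$

The reduced problem of [6] corresponds to a particular choice of $x_0$ and $M$, so the next result contains [6, Corollary 5.8].

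**Corollary 5.2** *Let $\pi\in\Pi_{SS}$ and $1\le k=\dim F\le n-1$. If $\theta$ satisfies the hypotheses of Theorem 4.1 in $\mathbb{R}^k$ for some UB-scaling, then $\pi\in\operatorname{int}\Pi_{SU}$.*

**Proof.** The same substitution turns any $\pi_1$ into a problem $\theta_1$, and $\theta_1\to\theta$ as $\pi_1\to\pi$. Let $\pi_1$ be near $\pi$. By Theorem 4.1, $\theta_1$ has a strongly unique solution. By Theorem 5.1, $y\mapsto x_0+My$ maps the feasible set of $\theta_1$ onto $F_1$. This map is Lipschitz and preserves differences of objective values, so $\pi_1\in\Pi_{SU}$. $\square$

## 6 Absolute stability

A problem $\pi$ is *absolutely stable* if $F_1=F\ne\emptyset$ for all $\pi_1$ near $\pi$. We finish with Theorems 6.1 and 6.2 of [6]. The arguments for (a) and (d) are those of [6]. Parts (b), (c) and (e) rest there on external results, which can be dispensed with.

**Theorem 6.1** *Let $F\neq\emptyset$, and consider the following property: for some $\varepsilon>0$,*

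$$\inf_t g_t(x)\ge\varepsilon\ \text{ for all }x\in F,\qquad \inf_t g_t(x)<-\varepsilon\ \text{ for all }x\notin F. \tag{7}$$

*(a) Absolute stability implies (7).*

*(b) If $F$ is bounded, (7) implies absolute stability.*

*If $\pi$ is absolutely stable, then also:*

*(c) $\pi\in\Pi_{SS}\setminus\Pi_{UB}$;*

*(d) $F$ is bounded, provided that $\pi\notin\Pi_{PLB}$ and no $a_t$ is zero;*

*(e) $\pi\in\operatorname{int}\Pi_{SU}$ if and only if $\pi\in\Pi_{SU}$.*

**Proof.** (a) Property (7) says that $F$ is unchanged when all $b_t$ are increased by $\varepsilon$, and when all are decreased by $\varepsilon$.

(b) Take a closed ball $B$ with $F\subset\operatorname{int}B$. By (2) and (7), $F_1\cap B=F$ for $\pi_1$ near $\pi$. The convex set $F_1$ thus meets the interior of $B$ but not its boundary. So $F_1\subset B$ and $F_1=F$.

(c) By (7), each point of $F$ is a strong Slater point. If $\pi\in\Pi_{UB}$, all these points are interior to $F$. Being nonempty, open and closed, $F$ then equals $\mathbb{R}^n$. But there are problems arbitrarily near $\pi$ with some $a^1_t\neq0_n$, and for them $F_1\ne\mathbb{R}^n$.

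(d) Let $F_1=F$ whenever $d(\pi_1,\pi)<\delta$. Infinitely many indices satisfy $\|a_t\|<\delta/2$. At $2n$ of them, replace $a_t$ by the vectors $\pm\frac\delta2e_i$, $i=1,\dots,n$, where $e_i$ is the $i$-th coordinate vector. The feasible set remains $F$, and the new constraints confine it to a box.

(e) Let $\overline x$ be a strongly unique solution of $\pi$ with constant $\alpha$. For $\pi_1$ near $\pi$ and $x\in F_1=F$,

$$(c^1)'(x-\overline x)\ge(\alpha-n\|c^1-c\|)\,\|x-\overline x\|\ge\tfrac\alpha2\|x-\overline x\|.$$

The other implication is trivial. $\square$
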